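# Lévy Limits of the Online JKO Scheme: Proximal Jumps and a Logarithmic Threshold for the Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one of the online JKO schemes of Wu and Wang, every step uses a potential estimated from a fresh batch of data. We ask what this scheme computes when the time step $\delta$ tends to zero while the batch size $m$ stays fixed or grows slowly. For smooth potentials that are affine in the parameter, we prove that the scheme converges whenever the accumulated estimates converge to a Lévy process. The limit is a random flow whose jumps are proximal maps. In general it differs from the limit of the Fokker-Planck equation driven by the same estimates. For periodic perturbations of a confining potential, the estimator of Wu and Wang generates a Cauchy process, so the estimation errors do not average out. In an explicit model we locate a sharp transition between Cauchy and Gaussian errors at $m\sim\log(1/\delta)/(2I)$, where $I$ is a large deviation rate. The main tool is a splitting estimate that needs neither convexity nor time regularity of the potentials.

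*MSC:* Primary 60J60, 62E20; secondary 60F17, 49Q22.

*Keywords:* JKO scheme, online estimation, Lévy process, proximal map, Wong-Zakai approximation.

## 1. Introduction

The scheme of Jordan, Kinderlehrer and Otto [10] computes the law of a Langevin diffusion by successive minimizations in the Wasserstein space. Wu and Wang [20] turned it into a statistical procedure by replacing the potential with an estimate. In their online setting a batch of $m$ observations arrives at each step. One may pool all batches, average the potentials estimated from the separate batches, or use only the fresh batch. As $m\to\infty$, they obtain the same Gaussian limit for the first two schemes. For the third they treat the Fokker-Planck equation with estimated potentials and leave the discrete scheme open [20, Remark 5.4].

We ask what happens when the step is refined and the batch is not enlarged. A unit of time then contains $1/\delta$ independent estimates, so one expects a deterministic averaged flow, shared by the scheme and its Fokker-Planck counterpart. Both expectations can fail. The Jacobian of the estimating equation can be nearly singular, and estimates of size $1/\delta$ then occur with probability of order $\delta$. The JKO scheme responds to such an estimate with a proximal map, and the Fokker-Planck equation responds with a gradient flow. We identify both limits for arbitrary Lévy noise, and we determine in an example how large the batch must be for Gaussian behavior to return.

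Existing convergence proofs for JKO schemes with time-dependent energies control the variation of the energy in time [8, 16, 20]. Plazotta and Zinsl [16] obtain averaging for rapidly oscillating potentials, but they send the step to zero first. Cherf et al. [4] recently found the sharp Lipschitz constant of a single JKO step. Multiplying these constants along our schemes gives a bound that diverges as $\delta\to0$, because the noise has unbounded variation. Our Theorem 4.1 retains the cancellation between steps. Deng, Gao and Wang [7] found a different failure of the JKO scheme to preserve a limit, caused by oscillations in space. To our knowledge, no limit theorem was available for JKO schemes driven by noise of order one and unbounded variation.

Several ingredients have finite-dimensional precedents. Piecewise linear approximations of noise lead to Stratonovich and Marcus equations [19, 14], and our limit for the Fokker-Planck counterpart is of this known type. Fully implicit Euler steps change the Itô correction [13]. Ratio estimators can lack moments [12], and Lévy processes have been used to model stochastic gradient descent [18]. We compare the JKO scheme with a proximal Langevin chain of the kind studied in [3, 17], and we telescope variational inequalities as in [5].

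Section 2 collects the facts we use, and Section 3 defines the schemes. Section 4 gives the limit theory for general estimators. Section 5 treats the estimator of [20] with fixed batch size, and Section 6 derives the threshold. The proofs are in the appendices.

## 2. Reviews on Wasserstein gradient flows and Lévy processes

Let $\mathcal P_2$ be the space of probability measures on $\mathbb R^d$ with finite second moment $\mathcal M(\cdot)$, equipped with the quadratic Wasserstein distance $d_W$. We identify measures with their densities and write $G_\#\mu$ for the image of $\mu$ under $G$. For a smooth $\Psi\ge0$ with $\|\nabla^2\Psi\|\le L$, the Langevin diffusion
$$dX=-\nabla\Psi(X)\,dt+\sqrt{2/\beta}\,dB \tag{2.1}$$
has generator $\mathcal L=\beta^{-1}\Delta-\nabla\Psi\cdot\nabla$. Let $\mathsf S_t\sigma$ be its law at time $t$ when it starts from $\sigma$. The free energy is
$$F(\rho)=\mathbb F_\Psi(\rho)=\int\Psi\rho+\beta^{-1}\int\rho\log\rho .$$
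The following facts are in [10] and [1, Chapters 9 and 11].

**(F1)** $F$ is convex, and it is lower semicontinuous under weak convergence with bounded second moments. Moreover $F\ge-C_0(1+\mathcal M)$.

**(F2)** If $X\sim\rho$ and $Y'\sim\sigma$ are both optimally coupled with an absolutely continuous $Y$, then the law $\rho_s$ of $(1-s)X+sY'$ satisfies
$$F(\rho_s)\le(1-s)F(\rho)+sF(\sigma)+\tfrac L2s(1-s)E|X-Y'|^2 .$$

**(F3)** $F(\mathsf S_t\sigma)$ is nonincreasing, and for almost every $t$,
$$\tfrac{d}{dt}d_W^2(\mathsf S_t\sigma,\mu)\le L\,d_W^2(\mathsf S_t\sigma,\mu)+2F(\mu)-2F(\mathsf S_t\sigma).$$

We write $\Rightarrow$ for convergence in law, with the Skorokhod $J_1$ topology for processes. Let $Z$ be a Lévy process with $Ee^{i\langle v,Z(1)\rangle}=e^{\psi(v)}$, Gaussian covariance $Q$ and Lévy measure $\nu$.

**(F4)** [11, Chapters 15 and 16] For each $\delta$ let $z_1,z_2,\dots$ be i.i.d., and put $Z_\delta(t)=\sum_{k\le t/\delta}z_k$. Then $Z_\delta\Rightarrow Z$ if and only if $\delta^{-1}(Ee^{i\langle v,z_1\rangle}-1)\to\psi(v)$ for all $v$, and this convergence is then locally uniform. In that case, for all but countably many $R$, we have $\delta^{-1}\mathbb P(|z_1|>R)\to\nu(|z|>R)$. The variables $z_k1_{\{|z_k|\le R\}}$ have mean and second moment $O(\delta)$, and their sums converge to $Z$ with its jumps larger than $R$ removed.

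**(F5)** [15, Theorem 2.2] Let $(Y_\delta,Z_\delta)\Rightarrow(Y,Z)$ be any adapted càdlàg processes. Suppose that on bounded time intervals $Z_\delta$ is the sum of a martingale bounded in $L^2$ and a process of bounded expected variation, uniformly in $\delta$. Then $\int Y_\delta(s-)\,dZ_\delta\Rightarrow\int Y(s-)\,dZ$, jointly with $(Y_\delta,Z_\delta)$.

## 3. The online JKO scheme

We consider the affine family
$$\Psi_\theta=\Psi+f_\theta,\qquad f_\theta(x)=\langle\theta,\tau(x)\rangle ,$$
where $\tau$ is vector valued and $\nabla\tau$ is the matrix with columns $\nabla\tau_j$. The origin is placed at the true parameter. Throughout the paper we assume:

**(A1)** $\Psi\ge0$ and $\tau$ are smooth. Each derivative of $\Psi$ of order at least two, and each derivative of $\tau$ of order at least one, is bounded.

**(A2)** The initial density $\rho^0$ has a finite fourth moment, and $F(\rho^0)<\infty$.

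The true flow is $\rho(t)=\mathsf S_t\rho^0$.

### 3.1. The scheme and its Fokker-Planck counterpart

Given estimates $\hat\theta_1,\hat\theta_2,\dots$, set $\rho_0=\rho^0$ and
$$\rho_k=\arg\min_{\mu\in\mathcal P_2}\Big\{\tfrac12d_W^2(\mu,\rho_{k-1})+\delta\,\mathbb F_{\Psi_{\hat\theta_k}}(\mu)\Big\},\qquad \hat\rho_\delta(t)=\rho_{\lfloor t/\delta\rfloor}. \tag{3.1}$$
Since $f_\theta$ has linear growth, the minimizer exists and is unique by the argument of [10].

The Fokker-Planck counterpart $\tilde\rho_\delta(t)$ is the law at time $\lfloor t/\delta\rfloor\delta$, given the estimates, of the Langevin diffusion that starts from $\rho^0$ and uses $\Psi_{\hat\theta_k}$ on $((k-1)\delta,k\delta]$. We put
$$z_k=\delta\hat\theta_k,\qquad Z_\delta(t)=\sum_{k\le t/\delta}z_k .$$

### 3.2. The proximal splitting

Let $\Phi_z$ be the time-one map of $\dot x=-\nabla f_z(x)$, and fix a jointly Borel selection
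$$P_z(y)\in\arg\min_x\big\{\tfrac12|x-y|^2+f_z(x)\big\}.$$
Let $\mathcal N$ be the set of $(y,z)$ for which the minimizer is not unique. Every minimizer is a subgradient at $y$ of the convex conjugate of $\frac12|\cdot|^2+f_z$, so each $z$-section of $\mathcal N$ is Lebesgue null. The map $(y,z)\mapsto P_z(y)$ is continuous at every point outside $\mathcal N$. The optimality conditions are
$$P_z(y)=y-\nabla f_z(P_z(y)),\qquad \mathrm{Id}+\nabla^2f_z(P_z(y))\succeq0. \tag{3.2}$$

For $G\in\{P,\Phi\}$ and bounded $z$, Taylor's formula gives, uniformly in $y$,
$$G_z(y)=y-\nabla f_z(y)+\kappa_G\nabla|\nabla f_z|^2(y)+O(|z|^3),\qquad \kappa_P=\tfrac12,\quad \kappa_\Phi=\tfrac14 . \tag{3.3}$$
For small $z$ we have $P_z=(\mathrm{id}+\nabla f_z)^{-1}$, and differentiating in $y$ gives
$$\mathrm{Lip}(G_z-\mathrm{id})\le C|z|,\qquad \mathrm{Lip}(G_z-\mathrm{id}+\nabla f_z)\le C|z|^2. \tag{3.4}$$
The splitting scheme is
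$$\sigma_0=\rho^0,\qquad \sigma_k^-=\mathsf S_\delta\sigma_{k-1},\qquad \sigma_k=(P_{z_k})_\#\sigma_k^- .$$

## 4. Asymptotic theory for general estimators

**Theorem 4.1.** *There are $\varepsilon_*,\delta_*>0$, depending only on $\Psi,\tau,\beta$, with the following property. Let $\delta\le\delta_*$, and let $(z_k)$ be adapted to a filtration $(\mathcal F_k)$, with*
$$|z_k|\le\varepsilon_*,\qquad |E(z_k\mid\mathcal F_{k-1})|+E(|z_k|^2\mid\mathcal F_{k-1})\le K\delta .$$
*Then*
$$E\max_{k\le T/\delta}d_W^2(\rho_k,\sigma_k)\le C\delta,$$
*where $C$ depends only on $\Psi,\tau,\beta,\rho^0,K,T$.*

**Remark 4.1.** Consecutive potentials may differ here by order $\delta^{-1/2}$ at every step. The error is still of order $\sqrt\delta$, as in the classical estimate for a fixed potential and initial data of finite energy [1, Chapter 4].

Let $X_0\sim\rho^0$, $B$ and $Z$ be independent, and put $q=\mathrm{tr}(\nabla\tau\,Q\,\nabla\tau^\top)$. For $G\in\{P,\Phi\}$ consider
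$$\begin{aligned}X(t)={}&X_0-\int_0^t\nabla(\Psi-\kappa_Gq)(X(s))\,ds+\sqrt{2/\beta}\,B(t)-\int_0^t\nabla\tau(X(s-))\,dZ(s)\\&+\sum_{s\le t}\big(G_{\Delta Z(s)}-\mathrm{id}+\nabla f_{\Delta Z(s)}\big)(X(s-)).\end{aligned}\tag{4.1}$$
This equation has a pathwise unique strong solution. Indeed, by (3.4) the Lipschitz theory [2, Section 6.2] applies between the large jumps of $Z$, and at each large jump we apply $G_{\Delta Z}$. Define
$$\rho^G(t)=\mathrm{Law}(X(t)\mid Z),\qquad\text{so that}\qquad \rho^G(t)=(G_{\Delta Z(t)})_\#\rho^G(t-).$$

**Theorem 4.2.** *For each $\delta$ let the $\hat\theta_k$ be i.i.d., and suppose $Z_\delta\Rightarrow Z$. Then, as processes with values in $(\mathcal P_2,d_W)$,*
$$\hat\rho_\delta\Rightarrow\rho^P,\qquad \tilde\rho_\delta\Rightarrow\rho^\Phi .$$
*If (3.1) is run with the averages $k^{-1}\sum_{j\le k}\hat\theta_j$ instead, it converges in law to the Fokker-Planck flow with the time-dependent potential $\Psi_{Z(t)/t}$.*

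**Remark 4.2.** When $Z$ is a Brownian motion, $\rho^\Phi$ solves the Stratonovich equation
$$d\mu=\big[\mathrm{div}(\mu\nabla\Psi)+\beta^{-1}\Delta\mu\big]dt+\mathrm{div}(\mu\nabla\tau\circ dZ),$$
and $\rho^P$ solves it with $\Psi$ replaced by $\Psi-q/4$. The JKO scheme is therefore attracted to regions where the estimated gradient is noisy. This correction has the form of the order-$\delta$ implicit bias of [9], but here it is of order one.

When the accumulated error is small, the response is linear. Fix $t>0$ and $\xi\in C_0^\infty(\mathbb R^d)$, and put
$$u(s,\cdot)=e^{(t-s)\mathcal L}\xi,\qquad g(s)=\int\nabla\tau^\top\nabla u(s,\cdot)\,\rho(s),\qquad \mathcal E_\delta=\int\xi\,[\hat\rho_\delta(t)-\rho(t)].$$

**Theorem 4.3.** *For each $\delta$ let the $\hat\theta_k$ be i.i.d. Suppose $a_\delta\to0$, $\delta/a_\delta\to0$ and $Z_\delta/a_\delta\Rightarrow Z$. Then*
$$\mathcal E_\delta/a_\delta\Rightarrow-\int_0^t\langle g(s),dZ(s)\rangle .$$

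## 5. Asymptotic theory for a fixed batch size

Let $\theta\in\mathbb R^d$. The batches are independent copies of $\mathbf x=(X(\eta),\dots,X(m\eta))$, where $X$ is the stationary solution of (2.1) and $\eta>0$ is fixed. Let $p$ be the density of $\mathbf x$. The estimating equation $\sum_i\nabla\Psi_\theta(x_i)=0$ of [20] has the solution
$$\hat\theta=\frac{N}{H},\qquad A=\sum_{i=1}^m\nabla\tau(x_i),\qquad H=\det A,\qquad N=-\mathrm{adj}(A)\sum_{i=1}^m\nabla\Psi(x_i). \tag{5.1}$$

**(A3)** $\langle\nabla\Psi(x),x\rangle\ge c|x|^2-C$ for some $c>0$, and $\tau$ is periodic in each coordinate. For some $\epsilon_0>0$, the function $|\nabla H|^{-2-\epsilon_0}$ is locally integrable near $\{H=0\}$.

The last condition holds if $0$ is a regular value of $H$. For $d=1$ it holds for every $m\ge3$ if the critical points of $\tau'$ are nondegenerate.

**Theorem 5.1.** *Fix $m$, assume (A3), and let $\hat\theta_k$ be the estimator (5.1) from the $k$-th batch.*

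*(a) The vague limit $\ell=\lim_{h\downarrow0}(2h)^{-1}1_{\{|H|\le h\}}d\mathbf x$ and the principal value $b=\lim_{h\downarrow0}E(\hat\theta;|H|>h)$ exist. Moreover $Z_\delta\Rightarrow Z$, where $Z$ is the Cauchy process with*
$$\psi(v)=i\langle v,b\rangle-\pi\int|\langle v,N\rangle|\,p\,d\ell. \tag{5.2}$$
*Its Lévy measure is never zero.*

*(b) The three conclusions of Theorem 4.2 hold with this $Z$. If $\rho^0>0$, each of the three limits differs from the true flow with positive probability, and $\rho^P$ and $\rho^\Phi$ have different laws.*

*(c) If $E\nabla\tau(X(0))$ is invertible, the scheme that solves the estimating equation on all batches pooled so far converges almost surely to the true flow.*

**Remark 5.1.** Pooling the data and averaging the potentials have the same limit in [20, Theorems 5.1 and 5.2]. At fixed $m$ only pooling is consistent. The averaged parameter $Z(t)/t$ has the same Cauchy law at every time.

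## 6. Application on a periodically perturbed Ornstein-Uhlenbeck model

Let $d=\beta=1$ and $\Psi_\theta(x)=x^2/2+\theta\sin x$, with true value $\theta=0$. Then $N=-\sum_i x_i$ and $H=\sum_i\cos x_i$. Condition (A3) holds for $m\ne2$, and by symmetry (5.2) reads $\psi(v)=-c_m|v|$, where
$$c_m=\pi\int|N|\,p\,d\ell .$$
Put
$$\gamma^2=e\coth(\eta/2),\qquad \Lambda(s)=\lim_{m\to\infty}\frac1m\log Ee^{sH},\qquad I=-\inf_s\Lambda(s).$$

**Theorem 6.1.** *We have $0<I<\infty$ and $c_m=e^{-Im+o(m)}$. Run (3.1) with fresh batches, and let $m\to\infty$ and $m\delta\to0$, with $c_m\sqrt{m/\delta}\to\lambda\in[0,\infty]$. Let $\mathsf N$ and $\mathsf C$ be independent standard normal and standard Cauchy variables.*

*(a) If $\lambda<\infty$, then*
$$\sqrt{m/\delta}\;\mathcal E_\delta\Rightarrow\gamma\|g\|_{L^2(0,t)}\mathsf N+\lambda\|g\|_{L^1(0,t)}\mathsf C .$$

*(b) If $\lambda=\infty$, then $\mathcal E_\delta/c_m\Rightarrow\|g\|_{L^1(0,t)}\mathsf C$.*

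*In particular, the error is asymptotically Gaussian if $\liminf m/\log(1/\delta)>1/(2I)$. It is asymptotically Cauchy, on a larger scale, if $\limsup m/\log(1/\delta)<1/(2I)$.*

**Remark 6.1.** For $\lambda=0$ the limit is the law of $\int\xi V_2(t)$, where $V_2$ solves the white-noise equation of [20, Proposition 5.1]. In this model the discrete scheme therefore has the Gaussian fluctuations left open in [20], and logarithmic batches suffice for them.

## 7. Conclusion

For affine models with independent estimates, the online JKO scheme is governed by the Lévy limit of the accumulated estimates. It agrees with its Fokker-Planck counterpart when that limit is a drift. Gaussian noise separates the two by the potential $-q/4$, and jumps separate them by the difference between $P_z$ and $\Phi_z$.

The Cauchy limit concerns the unmodified estimator of [20]. Clipping it at a fixed level restores averaging, around the mean of the clipped estimator, by Theorem 4.2. We have proved the sharp threshold only for the model of Section 6, and we have not treated nonlinear dependence on $\theta$.

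## Appendix A. Proofs in Section 4

We write $\mathbf E$ for expectations with the estimates held fixed. Constants $C$ may change from line to line and do not depend on $\delta$ or $k$.

### A.1. Proof of Theorem 4.1

Consider step $k$, and write $z=z_k$ and $f=f_z$. Let $(X,Y)$ be the optimal coupling of $\rho_k$ and $\rho_{k-1}$, and define the residual
$$r=r_k=Y-X-\nabla f(X).$$

**Lemma A.1.** *For every smooth $h$ with bounded first and second derivatives,*
$$\mathbf E\langle r,\nabla h(X)\rangle=-\delta\int\mathcal Lh\,\rho_k. \tag{A.1}$$
*If $Y'\sim\sigma$ is optimally coupled with $Y$, then*
$$\mathbf E\langle r,Y'-Y+r\rangle\le\delta\Big[F(\sigma)-F(\rho_k)+\int\mathcal Lf\,\rho_k+\tfrac L2\mathbf E|X-Y'|^2\Big]. \tag{A.2}$$
*If $L\delta\le1/2$, then*
$$\tfrac12\mathbf E|r|^2\le\delta\Big[F(\rho_{k-1})-F(\rho_k)+\int\mathcal Lf\,\rho_k+C|z|^2\Big]. \tag{A.3}$$

*Proof.* By (3.1), $X$ minimizes
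$$\tfrac12\mathbf E|\bar X-Y|^2+\mathbf Ef(\bar X)+\delta F(\mathrm{Law}\,\bar X)$$
over square integrable $\bar X$. Differentiating along $\bar X=X+s\nabla h(X)$ at $s=0$ gives (A.1).

Taking $\bar X=(1-s)X+sY'$, using (F2) and letting $s\downarrow0$ gives
$$\mathbf E\langle r,Y'-X\rangle\le\delta\big[F(\sigma)-F(\rho_k)+\tfrac L2\mathbf E|X-Y'|^2\big].$$
Since $Y'-Y+r=Y'-X-\nabla f(X)$, subtracting (A.1) with $h=f$ proves (A.2). For (A.3), take $Y'=Y$ and use $|X-Y|^2\le2|r|^2+C|z|^2$. ∎

Define
$$D_k=d_W^2(\rho_k,\sigma_k),\qquad M_k=1+\mathcal M(\sigma_k),\qquad U_k=D_k+2\delta F(\rho_k)+(4C_0+1)\delta M_k .$$
Since $1+\mathcal M(\rho_k)\le2M_k+2D_k$, (F1) gives, for small $\delta$,
$$U_k\ge\tfrac12D_k+\delta M_k,\qquad U_0\le C\delta. \tag{A.4}$$

**Lemma A.2.** *For $\delta\le\delta_*$ there are vectors $\zeta_k$, depending only on $z_1,\dots,z_{k-1}$ and satisfying $|\zeta_k|\le C$, such that $|z_k|\le\varepsilon_*$ implies*
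$$U_k\le U_{k-1}\big[1+\langle\zeta_k,z_k\rangle+C(\delta+|z_k|^2)\big]. \tag{A.5}$$

*Proof.* Put $D^-=d_W^2(\rho_{k-1},\sigma_k^-)$. For $s\le\delta$ we have $d_W^2(\mathsf S_s\sigma_{k-1},\sigma_{k-1})\le C\delta M_{k-1}$. Together with (A.4) and (F3), this yields
$$D^-\le CU_{k-1},\qquad D^-\le D_{k-1}+2\delta[F(\rho_{k-1})-F(\sigma_k^-)]+C\delta U_{k-1}. \tag{A.6}$$

Let $Y'\sim\sigma_k^-$ be optimally coupled with $Y$, and put $w=Y-Y'$. The law of $(Y,Y')$ does not depend on $z=z_k$. For small $z$ we have $X=P_z(Y-r)$, and $X'=P_z(Y')$ has law $\sigma_k$. By (3.4),
$$X-X'=w-r-[\nabla f(Y)-\nabla f(Y')]+O(|z||r|+|z|^2|w|).$$
Square this identity and apply Young's inequality to the terms of size $|z||r||w|$. If $\varepsilon_*$ is small enough, we obtain
$$|X-X'|^2\le|w-r|^2-2\langle w,\nabla f(Y)-\nabla f(Y')\rangle+\tfrac12|r|^2+C|z|^2|w|^2 .$$

Now write
$$|w-r|^2=|w|^2-|r|^2+2\langle r,Y'-Y+r\rangle$$
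and apply (A.2) with $\sigma=\sigma_k^-$. On its right side use
$$|X-Y'|\le|w|+|r|+C|z|,\qquad |\mathcal Lf(X)-\mathcal Lf(Y')|\le C|z|(1+|Y'|)|X-Y'| .$$
The total coefficient of $\mathbf E|r|^2$ is at most $-\frac12+C\delta\le0$. Hence
$$D_k\le D^-+2\delta[F(\sigma_k^-)-F(\rho_k)]+\langle v_k,z\rangle+C(\delta+|z|^2)U_{k-1}, \tag{A.7}$$
where
$$v_k=-2\mathbf E\big[(\nabla\tau(Y)-\nabla\tau(Y'))^\top w\big]+2\delta\,\mathbf E\mathcal L\tau(Y'),\qquad |v_k|\le CU_{k-1}.$$

Finally, (3.3) and $1+\mathcal M(\sigma_k^-)\le(1+C\delta)M_{k-1}$ give
$$M_k\le M_{k-1}-2\langle\mathbf E[\nabla\tau(Y')^\top Y'],z\rangle+C(\delta+|z|^2)M_{k-1}. \tag{A.8}$$
Add (A.7), the second inequality of (A.6), and $(4C_0+1)\delta$ times (A.8). The terms $F(\sigma_k^-)$ cancel. The coefficient of $z$ does not depend on $z$ and has norm at most $CU_{k-1}$. Dividing it by $U_{k-1}$ defines $\zeta_k$. ∎

Write the bracket in (A.5) as $1+y_k$, and put $\Pi_k=\prod_{j\le k}(1+y_j)$. Under the hypotheses of Theorem 4.1,
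$$|E(y_k\mid\mathcal F_{k-1})|+E(y_k^2\mid\mathcal F_{k-1})\le C\delta,$$
so $E\Pi_k^2\le C$ for $k\le T/\delta$. Doob's inequality, applied to the martingale part of $\Pi_k=1+\sum_{j\le k}\Pi_{j-1}y_j$, gives $E\max_k\Pi_k\le C$. Since $D_k\le2U_0\Pi_k$, the theorem follows. ∎

### A.2. Proof of Theorem 4.2

Fix $T$. By (F4), replacing $z_k$ with $z_k1_{\{|z_k|\le R\}}$ changes the schemes and their claimed limits on $[0,T]$ only on events whose limiting probability vanishes as $R\to\infty$. We may thus assume
$$|z_k|\le R,\qquad |Ez_k|+E|z_k|^2\le K\delta. \tag{A.9}$$

Given the estimates, $\sigma_k$ is the law of $X_\delta(k\delta)$, where, with $G=P$,
$$X_\delta(t)=X_0-\int_0^t\nabla\Psi(X_\delta)\,ds+\sqrt{2/\beta}\,B(t)+\sum_{k\le t/\delta}(G_{z_k}-\mathrm{id})(X_\delta(k\delta-)). \tag{A.10}$$

**Lemma A.3.** *Under (A.9), $E\sup_{t\le T}|X_\delta(t)|^4\le C$, and $EF(\sigma_k)\le C$ for $k\le T/\delta$.*

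*Proof.* By (3.3) and (A.9), the summands in (A.10) have conditional mean, second moment and fourth moment $O(\delta)$. The Burkholder-Rosenthal and Gronwall inequalities give the first bound.

By (3.2), $\Theta=\mathrm{id}+\nabla f_z$ maps the Borel set $\{x:P_z(\Theta x)=x\}$ bijectively onto $\mathbb R^d$, and $\nabla\Theta\succeq0$ on this set. By the area formula, $(P_z)_\#\sigma$ has density $\sigma(\Theta)\det\nabla\Theta$ there and zero elsewhere. Since $\log\det\nabla\Theta\le\Delta f_z$, we obtain
$$\begin{aligned}F((P_z)_\#\sigma)-F(\sigma)&\le\int\big[\Psi\circ P_z-\Psi+\beta^{-1}(\Delta f_z)\circ P_z\big]\sigma\\&\le\int\mathcal Lf_z\,\sigma+C|z|^2(1+\mathcal M(\sigma)).\end{aligned}$$
The first term is linear in $z$, and $z_k$ is independent of $\sigma_k^-$. Hence $EF(\sigma_k)\le EF(\sigma_k^-)+C\delta\le EF(\sigma_{k-1})+C\delta$. ∎

**Lemma A.4.** *Let $\delta_n\to0$ and $z_n\to z$. Let $\mu_n$ and $\mu_n'$ converge in $d_W$ to an absolutely continuous $\mu$. Then $(P_{z_n})_\#\mu_n'$, and the JKO step from $\mu_n$ with step size $\delta_n$ and parameter $z_n/\delta_n$, both converge in $d_W$ to $(P_z)_\#\mu$.*

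*Proof.* The first assertion holds because $P$ is continuous at $(y,z)$ for $\mu$-almost every $y$ and has bounded displacement.

Let $(X_n,Y_n)$ be the optimal coupling in the JKO step. Compare the minimizer with a fixed measure $\bar\mu$ of finite free energy. By (F1), $\mathbf E|X_n|^2$ is bounded, and
$$\limsup_n\mathbf E\big[\tfrac12|X_n-Y_n|^2+f_{z_n}(X_n)\big]\le\tfrac12d_W^2(\bar\mu,\mu)+\int f_z\,\bar\mu .$$
Letting $\bar\mu\to(P_z)_\#\mu$ bounds the left side by $\int\min_x\{\frac12|x-y|^2+f_z(x)\}\,\mu(dy)$.

Along a subsequence with weak limit $(X,Y)$, the expectation of $f_{z_n}(X_n)$ converges, by linear growth. Fatou's lemma then forces $X=P_z(Y)$ and $\mathbf E|X_n-Y_n|^2\to\mathbf E|X-Y|^2$. Thus $|X_n|^2$ is uniformly integrable, and the convergence holds in $d_W$. ∎

**Step 1: the JKO scheme follows the splitting.** Call step $k$ large if $|z_k|>\varepsilon_*$. The set
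$$\mathcal K_J=\Big\{\sigma:F(\sigma)\le J,\ \int|x|^4\sigma\le J\Big\}$$
is $d_W$-compact and consists of densities.

Along any sequence of large steps with $\delta\to0$, $U_{k-1}\to0$ and $\sigma_k^-\in\mathcal K_J$, we have $U_k\to0$. Indeed, (A.6), compactness and Lemma A.4 give $D_k\to0$. The quantity $M_k$ stays bounded, and (A.3) gives $2\delta F(\rho_k)\le U_{k-1}+O(\delta)$.

A step is large with probability $O(\delta)$, independently of the past. By Lemma A.3 and (F1), $\mathbb P(\sigma_k^-\notin\mathcal K_J)\le C/J$. Also, by Doob's inequality,
$$\Gamma=\max_{j<k\le T/\delta}\sum_{i=j+1}^k\big[\langle\zeta_i,z_i\rangle1_{\{|z_i|\le\varepsilon_*\}}+C(\delta+|z_i|^2)\big]$$
is bounded in $L^1$. So with probability at least $1-C/J$ there are at most $J$ large steps, each of them has $\sigma_k^-\in\mathcal K_J$, and $\Gamma\le J$.

On this event, (A.5) shows that $U$ grows by a factor of at most $e^J$ along each run of small steps. Since $U_0\le C\delta$, induction over the large steps gives $\max_kU_k\to0$ uniformly on the event. Hence $\max_{k\le T/\delta}D_k\to0$ in probability.

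**Step 2: the counterpart satisfies (A.10) approximately.** Let $\tilde X$ be the diffusion that defines $\tilde\rho_\delta$. Condition on $z_k=z$ and $\tilde X((k-1)\delta)=x$, and restart the clock. For $s\le\delta$ put $y(s)=\Phi_{sz/\delta}(x)$ and $v=\tilde X-y$. Then
$$v(s)=-\frac1\delta\int_0^s[\nabla f_z(y+v)-\nabla f_z(y)]-\int_0^s\nabla\Psi(y+v)+\sqrt{2/\beta}\,B(s).$$
Gronwall's inequality gives $|v|\le C[\delta(1+|x|)+\sup_{s\le\delta}|B(s)|]$. The first integrand equals $\nabla^2f_z(y)v+O(|z|\min\{|v|,|v|^2\})$. Taking expectations and applying Gronwall's inequality again gives $|\mathbf Ev|\le C\delta(1+|x|)$.

The value $e_k$ of the first term at $s=\delta$ therefore satisfies
$$|\mathbf Ee_k|\le C|z|\delta(1+|x|),\qquad \mathbf E|e_k|^j\le C|z|^j\delta^{j/2}(1+|x|)^j\quad(j=2,4).$$
The fourth moment bound of Lemma A.3 follows for $\tilde X$ at grid times in the same way. Since $E|z_k|\le C\sqrt\delta$, we then get $E\max_n|\sum_{k\le n}e_k|\le C\sqrt\delta$. Thus $X_\delta(t)=\tilde X(\lfloor t/\delta\rfloor\delta)$ satisfies (A.10) with $G=\Phi$, up to an error tending to zero uniformly in probability.

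**Step 3: convergence of the particles.** In both cases, the conditional moment bounds and Aldous' criterion show that $(X_\delta,Z_\delta,B)$ is tight. Let $(X,Z,B)$ be a limit point. The future increments of $(Z,B)$ are independent of the past of $(X,Z,B)$, because this property passes to weak limits.

Expand the sum in (A.10) by (3.3). The linear part is an integral against $Z_\delta$, and the quadratic part is an integral against the covariation $[Z_\delta]$. By (F5), first $[Z_\delta]$ and then both integrals converge jointly, with
$$[Z](t)=Qt+\sum_{s\le t}\Delta Z(s)\Delta Z(s)^\top.$$
The remainders from jumps of size at most $\epsilon$ total at most $C\epsilon\,\mathrm{tr}[Z_\delta](T)$. The finitely many other remainders converge, provided $G$ is continuous at every $(X(s-),\Delta Z(s))$.

This proviso needs proof only for $G=P$. By Lemma A.3, (F3) and convexity, the unconditional law of $X_\delta(s)$ has bounded free energy. Hence $X(s)$ has a density for almost every $s$. By the compensation formula, the expected number of jumps with $(X(s-),\Delta Z(s))\in\mathcal N$ is
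$$\int_0^T\!\!\int\mathbb P\big((X(s),z)\in\mathcal N\big)\,\nu(dz)\,ds=0.$$
So $X$ solves (4.1). By pathwise uniqueness it is a fixed measurable function of $(X_0,B,Z)$.

**Step 4: convergence of the conditional laws.** Along any sequence $\delta\to0$, realize $Z_\delta\to Z$ almost surely, and take $(X_0,B)$ independent of these processes. By Step 3, the pair $(X_\delta,Z_\delta)$ converges in law, jointly with the fixed variable $(X_0,B,Z)$, to a measurable function of that variable. It therefore converges to $(X,Z)$ in probability.

Choose time changes $\lambda_\delta\to\mathrm{id}$, depending only on $(Z_\delta,Z)$, such that $Z_\delta\circ\lambda_\delta\to Z$ uniformly on $[0,T]$. Any time changes that give uniform convergence of the pair eventually agree with $\lambda_\delta$ at each jump time of $Z$. Since $X$ jumps only at these times, $X_\delta\circ\lambda_\delta\to X$ uniformly in probability. By the fourth moment bound, this convergence also holds in $L^2$.

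Conditioning on $(Z_\delta,Z)$ gives
$$E\sup_{t\le T}d_W^2\big(\mathrm{Law}(X_\delta(\lambda_\delta(t))\mid Z_\delta,Z),\ \rho^G(t)\big)\to0 .$$
For $G=\Phi$ this is the claim. For $G=P$, combine it with Step 1 and the bound $d_W^2(\mathsf S_s\sigma_k,\sigma_k)\le C\delta M_k$ for $s\le\delta$.

**Step 5: the averaged scheme.** We use a deterministic lemma.

**Lemma A.5.** *If $\hat\theta_{\lceil t/\delta\rceil}\to\vartheta(t)$ in $L^1(0,T)$, then $\hat\rho_\delta$ converges in $d_W$, uniformly on $[0,T]$, to the Fokker-Planck flow with potential $\Psi_{\vartheta(t)}$.*

*Proof.* The hypothesis gives $\sum_k|z_k|=O(1)$ and $\max_k|z_k|\to0$. By (A.5), $\max_kD_k=O(\delta)$. The largest oscillation of $X_\delta$ on the intervals $[(k-1)\delta,k\delta)$ tends to zero in $L^2$. By (3.3), the sum in (A.10) therefore equals $-\int_0^t\nabla\tau(X_\delta)\vartheta\,ds$, up to an error whose supremum tends to zero in $L^2$. Gronwall's inequality with the integrable rate $C(1+|\vartheta|)$ finishes the proof. ∎

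The $k$-th average is $Z_\delta(k\delta)/(k\delta)$. Under the coupling of Step 4, its interpolation converges to $Z(t)/t$ in $L^1(s,T)$ for each $s>0$. By (A.9), the interpolation and its limit both have expected norm at most $Ct^{-1/2}$ at time $t$. The convergence thus holds in $L^1(0,T)$ in probability, and Lemma A.5 applies along almost surely convergent subsequences. ∎

### A.3. Proof of Theorem 4.3

Write $a=a_\delta$, $n=\lfloor t/\delta\rfloor$ and $u_k=u(k\delta,\cdot)$. We show that
$$\mathcal E_\delta=-\sum_{k\le n}\langle g((k-1)\delta),z_k\rangle+o_P(a). \tag{A.11}$$
The theorem then follows from the locally uniform convergence of characteristic exponents in (F4).

By truncation we may assume $|z_k|\le Ra$, $|Ez_k|\le K\delta a$ and $E|z_k|^2\le K\delta a^2$. Theorem 4.1 and Lemma A.3 give $\max_k\mathcal M(\rho_k)=O_P(1)$. Summing (A.3) gives
$$\sum_{k\le n}\big(\mathbf E|r_k|^2+|z_k|^2\big)=O_P(\delta+a\sqrt\delta+a^2)=o_P(a).$$

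By (A1), the spatial derivatives of $u$ are bounded, $\partial_su=-\mathcal Lu$, and $|\partial_s^2u|\le C(1+|x|^2)$. Expand $u_{k-1}(Y)$ around $X$ and use (A.1). This gives
$$\int u_k\rho_k-\int u_{k-1}\rho_{k-1}=-\langle g_k,z_k\rangle+O\big(\mathbf E|r_k|^2+|z_k|^2+\delta^2(1+\mathcal M(\rho_k))\big),$$
where $g_k=\int\nabla\tau^\top\nabla u_{k-1}\,\rho_{k-1}$. In $g_k$ we have replaced $\rho_k$ by $\rho_{k-1}$. This costs $C|z_k|\,d_W(\rho_k,\rho_{k-1})$, which the error term covers.

The $g_k$ are bounded and predictable. Theorem 4.2 with $Z=0$ gives $\max_k|g_k-g((k-1)\delta)|\to0$ in probability, hence in $L^2$. Replacing $g_k$ by $g((k-1)\delta)$ therefore changes the sum by $o(a)$ in $L^2$. Since $\int u_0\rho^0=\int\xi\rho(t)$ and $\|u_n-\xi\|_\infty\le C\delta$, summation proves (A.11). ∎

## Appendix B. Proofs in Section 5

The next lemma uses the integration by parts familiar from Malliavin calculus. For $w\in C^1(\mathbb R^n)$ put
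$$\omega(x)=(1+|x|^2)^{-(n+1)/2},\qquad\|w\|=\sup\,(|w|+|\nabla w|)/\omega.$$

**Lemma B.1.** *Let $H$ be smooth and periodic on $\mathbb R^n$, and let $J$ be a compact interval. Suppose $|\nabla H|^{-2-\epsilon_0}$ is locally integrable on the preimage of a neighborhood of $J$. Then the image of $w\,dx$ under $H$ has a density $j_w$ on $J$, and*
$$|j_w(h)|\le C\|w\|,\qquad |j_w(h)-j_w(h')|\le C\|w\|\,|h-h'|^\alpha,\qquad \alpha=\frac{\epsilon_0}{2+\epsilon_0}.$$
*If $0\in J$, there is a periodic Radon measure $\ell\ge0$, carried by $\{H=0,\nabla H\ne0\}$, such that $j_w(0)=\int w\,d\ell$ whenever $w$ and $\nabla w$ decrease rapidly.*

*Proof.* Multiply $w$ by a cutoff function of $H$ that equals one on $J$. Integrate by parts against $\nabla H/(|\nabla H|^2+\epsilon)$ and let $\epsilon\downarrow0$. With $V=\nabla H/|\nabla H|^2$, this gives $\int\phi'(H)w=-\int\phi(H)\,\mathrm{div}(wV)$ for smooth $\phi$. Hence
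$$j_w(h)=\int_{\{H\le h\}}\mathrm{div}(wV),\qquad|\mathrm{div}(wV)|\le C\|w\|\,\omega\,|\nabla H|^{-2}. \tag{B.1}$$
This proves the first bound. Applied to $w=\omega$, it gives $\int_{\{h<H\le h'\}}\omega\le C|h-h'|$. Hölder's inequality in (B.1) then gives the second bound.

The functional $w\mapsto j_w(0)$ is positive and invariant under translation by periods, so it is given by a periodic measure on $\{H=0\}$. Multiply a compactly supported $w$ by a smooth cutoff that equals one on $\{|\nabla H|\le\epsilon\}$ and vanishes off $\{|\nabla H|\le2\epsilon\}$. Its gradient can be taken to be at most $C/|\nabla H|$. The integral in (B.1) then tends to zero with $\epsilon$, so $\ell(\nabla H=0)=0$. ∎

### B.1. Proof of Theorem 5.1(a)

By the Girsanov and Feynman-Kac formulas,
$$p(\mathbf x)=c\,e^{-\beta[\Psi(x_1)+\Psi(x_m)]/2}\prod_{i<m}e^{-\beta|x_{i+1}-x_i|^2/(4\eta)}\,k(x_i,x_{i+1}).$$
Here $k(x,y)$ is the expectation of $\exp\{-\int_0^\eta(\frac\beta4|\nabla\Psi|^2-\frac12\Delta\Psi)\,ds\}$ along a bridge of $\sqrt{2/\beta}\,B$ from $x$ to $y$. The integrand is bounded below and has a gradient of linear growth. So $k$ is positive, bounded and $C^1$, with a gradient of linear growth. By (A3), $p$ and $\nabla p$ have Gaussian decay, and $p>0$.

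Apply Lemma B.1 with $J=[-h_0,h_0]$ and $h_0$ small. In particular $H\ne0$ almost surely. Fix $v$, and put
$$n=\langle v,N\rangle,\qquad w_s=p\,(e^{isn}-1),\qquad\chi(h,s)=j_{w_s}(h).$$
Then $\|w_s\|\le C|s|$, and $w_s/s\to ipn$ in this norm as $s\to0$. The function $\chi$ is jointly continuous, and conditioning on $H$ gives
$$\begin{aligned}\frac{Ee^{i\delta n/H}-1}{\delta}={}&E\Big(\frac{e^{i\delta n/H}-1}\delta;|H|>h_0\Big)+\int_J\frac{\chi(h,\delta/h)-\chi(0,\delta/h)}\delta\,dh\\&+\frac1\delta\int_J\chi(0,\delta/h)\,dh .\end{aligned}$$

The first term tends to $iE(n/H;|H|>h_0)$. The integrand of the second is bounded by $C|h|^{\alpha-1}$ and tends to $i[j_{pn}(h)-j_{pn}(0)]/h$. So the principal value $b$ exists, and these two terms together tend to $i\langle v,b\rangle$. By symmetry in $h$, the third term equals
$$-\int\Big[\int_{|y|\le h_0/\delta}(1-\cos(n/y))\,dy\Big]p\,d\ell\ \longrightarrow\ -\pi\int|n|\,p\,d\ell .$$
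This proves (5.2). The Lévy measure is the image of $p\,d\ell\otimes s^{-2}ds$ under $(\mathbf x,s)\mapsto sN(\mathbf x)$, restricted to nonzero vectors.

It remains to show that $N$ is not zero $\ell$-almost everywhere. For a constant matrix $A_0$, the average of $\det(A_0+\nabla\tau)$ over a period cell is $\det A_0$, because the minors of a gradient are divergences. Applying this to $x_1,\dots,x_m$ in turn shows that $H$ has average zero.

Thus the Lipschitz function $H$ changes sign along an open family of parallel segments. On a bounded set, $\{|H|\le h\}$ therefore has volume at least $ch$, and so $\ell\ne0$. Choose $\mathbf x$ in the support of $\ell$ with $\nabla H(\mathbf x)\ne0$. By Jacobi's formula, $\mathrm{adj}(A(\mathbf x))$ has a nonzero row $w^\top$.

Translate $x_1$ by periods to within bounded distance of $sw$, and let $s\to\infty$. This preserves $A$ and the support of $\ell$. By (A1) and (A3), $\langle w,\nabla\Psi(x_1)\rangle\to\infty$. So $N\ne0$ at some point of the support, and $\nu\ne0$. ∎

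### B.2. Proof of Theorem 5.1(b) and (c)

The convergence statements in (b) follow from (a) and Theorem 4.2.

For $z\ne0$, the periodic function $f_z$ is nonconstant, since otherwise $H\equiv0$. Its Hessian therefore has a negative eigenvalue somewhere. As the support of $\nu$ is a cone, there are an open ball $O$ and a set $\mathcal Z$ with $0<\nu(\mathcal Z)<\infty$ such that $\mathrm{Id}+\nabla^2f_z$ has a negative eigenvalue throughout $O$ for all $z\in\mathcal Z$. By (3.2), $(P_z)_\#\mu(O)=0$ for these $z$ and every $\mu$.

Let $2\epsilon>0$ be the distance from $\rho^0$ to the closed set $\{\mu:\mu(O)=0\}$. Count the jumps of $\rho^G$ in $[0,t]$ that exceed $\epsilon$ in size and end in this set. Their expected number is
$$\int_0^tE\,\nu\big\{z:\ d_W\big(\rho^G(s-),(G_z)_\#\rho^G(s-)\big)>\epsilon,\ \ \rho^G(s-)(G_z^{-1}O)=0\big\}\,ds .$$
As $s\downarrow0$, $\rho^G(s-)\to\rho^0$. For $G=P$ the expected number is therefore at least $(\nu(\mathcal Z)+o(1))t$.

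For $G=\Phi$, only $|z|\ge c\epsilon$ contributes. For each such $z$, the nonempty open set $\Phi_z^{-1}O$ has positive mass once $s$ is small. By dominated convergence the expected number is $o(t)$. The two laws differ.

The true flow is continuous, whereas $\rho^P$ jumps with positive probability. So does $\rho^\Phi$, by the same formula, because $\Phi_z$ strictly decreases $\int f_z\,\mu$ whenever $\mu(\nabla f_z\ne0)>0$.

If the limit of the averaged scheme equals $\rho$, then $\mathrm{div}(\rho(t)\nabla f_{Z(t)})=0$ for almost every $t$. Testing against $f_{Z(t)}$ gives $Z(t)=0$ for almost every $t$. This event has probability zero.

For (c), the stationary mean of $\nabla\Psi$ is zero. By the strong law, the pooled estimates are well defined for large $k$ and tend to zero almost surely; any undefined ones may be set to zero. Lemma A.5 applies with $\vartheta=0$. ∎

## Appendix C. Proof of Theorem 6.1

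**Step 1: the probability of a small denominator.** Write $H_m$ to show the batch size. On $L^2$ of the standard normal law, the operator $e^{(s/2)\cos}e^{\eta\mathcal L}e^{(s/2)\cos}$ is compact, self-adjoint and positivity improving. Its top eigenvalue is simple, hence analytic in $s$, and it equals $e^{\Lambda(s)}$.

By the Gärtner-Ellis theorem [6], $H_m/m$ satisfies a large deviation principle whose rate is the convex conjugate of $\Lambda$. This rate vanishes only at $\Lambda'(0)=e^{-1/2}$, so its value $I$ at zero is positive.

Given $x_{i-1}$, the law of $x_i$ modulo $2\pi$ has a density bounded below uniformly. Each of the events $\{\cos x_i\ge\frac12\}$ and $\{\cos x_i\le-\frac12\}$ thus has conditional probability at least some $c>0$. It follows that $\Lambda\ge\log c$ and $I<\infty$.

We claim that for every fixed $J\ge1$,
$$\mathbb P(|H_m|\le J)=e^{-Im+o(m)}. \tag{C.1}$$
The upper bound follows from the large deviation principle. For the lower bound, put $m'=\lfloor(1-3\epsilon)m\rfloor$ and require $|H_{m'}|<\epsilon m'$. This has probability at least $e^{-Im+o(m)}$. At each later index, require the cosine to have modulus at least $\frac12$ and sign opposite to the current sum. The sum then enters $[-1,1]$ and stays there. This costs a factor of at worst $c^{3\epsilon m+1}$, and $\epsilon$ is arbitrary.

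**Step 2: the characteristic function of the estimator.**

**Lemma C.1.** *We have $c_m=e^{-Im+o(m)}$. There are $\alpha\in(0,1)$ and $\bar c_m=e^{-Im+o(m)}$ such that, uniformly for $|s|\le1$ as $m\to\infty$,*
$$1-Ee^{is\hat\theta}=\frac{\gamma^2s^2}{2m}(1+o(1))+c_m|s|+O(\bar c_m|s|^{1+\alpha}). \tag{C.2}$$

*Proof.* By symmetry, $Ee^{is\hat\theta}=E\cos(s\hat\theta)$. The variable $N$ is centered Gaussian with variance asymptotic to $m\coth(\eta/2)$. Also $H/m\to e^{-1/2}$ in probability, and $\mathbb P(H\le m/2)$ is exponentially small. So $\sqrt m\,\hat\theta1_{\{|H|>1\}}\Rightarrow\gamma\mathsf N$, with bounded fourth moments. The event $\{|H|>1\}$ therefore contributes the first term of (C.2).

For $\{|H|\le1\}$, condition on $x_4,\dots,x_m$, and put
$$H_*=\sum_{i\ge4}\cos x_i,\qquad \Sigma=1+|x_4|+\Big|\sum_{i\ge4}x_i\Big|,\qquad \bar c_m=E(\Sigma^2;|H_*|\le4).$$
All moments of $\Sigma$ grow polynomially in $m$. Hence (C.1) and Hölder's inequality give $\bar c_m=e^{-Im+o(m)}$.

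The conditional density $\varphi$ of $x=(x_1,x_2,x_3)$ is Gaussian with a fixed nondegenerate covariance. Translate $x$ by periods so that its mean lies in a fixed cell. In these coordinates $|N|\le C(\Sigma+|x|)$, and therefore
$$\|\varphi\,(1-\cos sN)\|\le C\Sigma^2\min\{s^2,|s|\}\quad(s\in\mathbb R),\qquad \|\varphi\,(1+N^2)\|\le C\Sigma^2 .$$

The function $\cos x_1+\cos x_2+\cos x_3$ has nondegenerate critical points, so Lemma B.1 applies to it on every interval. Let $\chi(\cdot,s)$ be the density of the measure $E(1-\cos sN;H\in dh)$. For $|h|\le1$ only $|H_*|\le4$ contributes, and averaging over the conditioning gives
$$\chi(0,s)\le C\bar c_ms^2,\qquad|\chi(h,s)-\chi(0,s)|\le C\bar c_m|h|^\alpha\min\{s^2,|s|\}.$$
The bound for $\varphi(1+N^2)$ gives $c_m\le C\bar c_m$ in the same way.

As in Section B.1, $\int_{\mathbb R}\chi(0,s/h)\,dh=c_m|s|$. Thus for $0<s\le1$,
$$\begin{aligned}\Big|\int_{-1}^1\chi(h,s/h)\,dh-c_ms\Big|&\le C\bar c_m\Big(s^2+s\int_0^sh^{\alpha-1}dh+s^2\int_s^1h^{\alpha-2}dh\Big)\\&\le C\bar c_ms^{1+\alpha}.\end{aligned}$$
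The integral on the left is $E(1-\cos s\hat\theta;|H|\le1)$, which proves (C.2).

It remains to bound $c_m$ from below. Within bounded distance of the conditional mean there is a period cell on which $|N|\ge1$, and $\varphi\ge c$ on this cell. The sum of the cosines of three independent uniform angles has a density bounded below on $[-2,2]$. So for $h\le1$,
$$E(|N|;|H|\le h)\ge ch\,\mathbb P(|H_*|\le1).$$
Divide by $h$ and let $h\downarrow0$. By (C.1), $c_m\ge e^{-Im+o(m)}$. ∎

**Step 3: the limits.** Take $a_\delta=\sqrt{\delta/m}$ in case (a) and $a_\delta=c_m$ in case (b). In both cases $a_\delta\to0$ and $c_m/a_\delta$ is bounded. Eventually $\delta/a_\delta\le\sqrt{m\delta}$, which tends to zero.

Insert $s=v\delta/a_\delta$ in (C.2) and divide by $\delta$. The error term is at most
$$C(\bar c_m/a_\delta)(m\delta)^{\alpha/2}.$$
If $m\ge I^{-1}\log(1/\delta)$, then $\bar c_m/a_\delta\le e^{-Im/2+o(m)}$. Otherwise $\bar c_m/a_\delta\le C\bar c_m/c_m=\delta^{-o(1)}$ and $m\delta=\delta^{1-o(1)}$. The error tends to zero either way. Hence
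$$\delta^{-1}\big(1-Ee^{ivz_1/a_\delta}\big)\longrightarrow\begin{cases}\gamma^2v^2/2+\lambda|v|&\text{in case (a)},\\ |v|&\text{in case (b)}.\end{cases}$$

By (F4), Theorem 4.3 applies and gives (a) and (b). The last assertion follows from
$$\log\big(c_m\sqrt{m/\delta}\big)=-Im+o(m)+\tfrac12\log(1/\delta).\qquad∎$$
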